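# The Schrödinger Bridge Time Series Generator at High Frequency: A Distribution-Free, Nearly Parametric Rate for Path Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel Schrödinger Bridge Time Series (SBTS) generator with one-step memory, trained on $M$ independent paths of a real-valued process. As the sampling mesh and the bandwidth vanish, it converges to a rule with no tuning parameter: follow a training path, and choose uniformly among the available continuations whenever paths meet. Meetings of three or more paths require a symmetrization of the kernel weights. We prove that this rule learns the joint law of every continuous strong Markov process at any $N$ dates. For a process in $[0,1]$, the expected Wasserstein error per date is at most $C\log(2N)(\log M)^2/\sqrt M$, where $C$ is an absolute constant. No density, ellipticity, mixing or smoothness is assumed. The rate is minimax up to logarithms, whereas the training sample and the full-history generator can have error of order $M^{-1/N}$. The rule is also exactly unbiased and has the smallest expected error among unbiased generators.

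**Keywords:** generative models, time series, Schrödinger bridge, Wasserstein distance, total positivity

## 1 Introduction

A time series generator is useful when its output approximates the law of the data better than the training set does. This is hard to guarantee for long series. The empirical law of $M$ scalar series of length $N$ can have Wasserstein error of order $M^{-1/N}$, and for continuous paths of Itô processes the rate is logarithmic [9].

The SBTS generator of Hamdouche, Henry-Labordère and Pham [7] requires no training: it simulates a diffusion whose drift is a kernel average over the data. Sheng, Song and Sun [14] prove that a regularized version converges, for general dependence on the past and under Lipschitz conditions on density ratios. In dimension one and at fixed regularization, their bound on the squared error is of order $M^{-1/(N+2)}$. Mazhar and Pham [12] obtain rates for the drift on one interval, and Sun [16] treats sample reuse for one date. These results say little about finely observed paths, such as the Black–Scholes paths with $100$ dates in [14]. For such data Alouadi et al. [3] restrict the kernel to the most recent observations.

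The Markov property alone does not justify this restriction. Bartl and Eckstein [5] show that the minimax rate over Markov chains still suffers the full curse of dimensionality. Faster rates are known under Lipschitz conditions on the transition kernels [4, 5], with constants depending on these conditions and on the horizon.

We show that for scalar processes, continuity of the paths replaces all such quantitative conditions, provided that the meetings of the training paths are observed. Our results are the following.

- **A distribution-free rate for the joint law** (Theorem 4.1). Let $\hat\mu$ be the law of a path that switches uniformly at the meetings of the training paths. For every continuous strong Markov process in $[0,1]$ and every set $\mathcal T$ of $N$ dates,
$$\mathbb E\,\mathcal W_1(\hat\mu_{\mathcal T},\mu_{\mathcal T})\le C\,\frac{\log(2N)(\log M)^2}{\sqrt M}.$$
Under a Hölder bound on mean increments, the law of the whole continuous path is learned at rate $(\log M)^3/\sqrt M$.
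- **Identification of the generator** (Theorem 5.1). The law $\hat\mu$ is the high-frequency limit of SBTS with one-step memory.
- **Optimality** (Proposition 5.1). No estimator improves on $M^{-1/2}$ in the minimax sense, and no unbiased generator improves on $\hat\mu$ at any sample size. The full-history kernel keeps the curse of dimensionality.

Several ingredients are classical. Exchanging two paths at a meeting is the argument of Karlin and McGregor [10]. Splicing is used for bridge simulation in [6] and for motion planning in [8]. The law $\hat\mu$ is a continuous-state counterpart of the Aalen–Johansen estimator [1], and the discrete chain behind SBTS is a local bootstrap [13]. We also use Stein's exchangeable pairs [15] and the dyadic quantile coupling of Komlós, Major and Tusnády [11]; see [2] for quantile couplings of scalar diffusions. The main new estimate is Proposition 4.2, which controls the error of $\hat\mu$ conditionally on two exact endpoints, with an absolute constant.

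Section 2 fixes notation and recalls the generator. Section 3 constructs $\hat\mu$, and Section 4 proves the error bound. Section 5 treats the high-frequency limit and optimality, and Section 6 concludes.

## 2 Preliminaries and notations

### 2.1 Notations

Let $X$ be a real continuous process on $[0,1]$ with law $\mu$. The data $X^1,\dots,X^M$ are independent copies of $X$. For $\mathcal T=\{t_1<\dots<t_N\}$, let $\mu_{\mathcal T}$ be the law of $(X_{t_n})_{n\le N}$. On $\mathbb R^N$, the distance $\mathcal W_1$ is the optimal transport cost for $N^{-1}\sum_n|x_n-y_n|$.

The letter $C$ denotes absolute constants, and $L=\log M$. Our upper bounds are trivial for bounded $M\ge2$, so we take $M$ large.

For intervals, $I<J$ means that every point of $I$ is less than every point of $J$. A *ray* is a set $(-\infty,c)$, $(-\infty,c]$, $\emptyset$ or $\mathbb R$. A *lower set* is a Borel set $A\subset\mathbb R^2$ whose indicator is nonincreasing in both variables. Its sections $A_x=\{z:(x,z)\in A\}$ are rays that shrink as $x$ grows.

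We use three standard facts.

**(F1) Bernstein's inequality.** Consider an average of $n$ i.i.d. variables bounded by $b$, with variance at most $v$. Outside an event of probability $M^{-10}$, it is within $C(\sqrt{vL/n}+bL/n)$ of its mean. For nonnegative variables it is then at most twice the mean plus $CbL/n$.

**(F2) Bracketing.** For a probability $\rho$ on $\mathbb R$, there are at most $2M+2$ rays such that every ray lies between two of them whose $\rho$-masses differ by at most $1/M$.

**(F3) Mixtures of rays.** A function $w$ of bounded variation on a subset of $\mathbb R$ is a signed mixture $\int 1_B\,\kappa(dB)$ of rays. The total weight is at most $\sup|w|$ plus the total variation of $w$. If $w$ vanishes outside an interval, the rays can be chosen to contain all points to its left and none to its right. This follows from the Jordan decomposition and the layer-cake formula.

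### 2.2 The Schrödinger bridge generator with one-step memory

Suppose the data are sampled with mesh $h$, where $1/h$ is an integer. Let $H$ be a bandwidth. Let $K\ge0$ be even, bounded, zero outside $[-1,1]$, and bounded away from zero on $[-\frac12,\frac12]$. The quartic kernel of [3, 14] is an example.

Given the generated value $x_0$ at a grid time $s$, the generator solves $dY_t=\alpha(t,Y_t)\,dt+dW_t$ on $[s,s+h)$, where
$$\alpha(t,x)=\frac{\sum_j (X^j_{s+h}-x)\,F(t,x,X^j_{s+h})\,w_j}{(s+h-t)\sum_jF(t,x,X^j_{s+h})\,w_j},\qquad w_j\propto K\Big(\frac{x_0-X^j_s}{H}\Big),$$
$$F(t,x,y)=\exp\Big(-\frac{(y-x)^2}{2(s+h-t)}+\frac{(y-x_0)^2}{2h}\Big).$$
This is the estimator of [14, Section 6], with the memory restricted as in [3].

Up to a factor depending only on $t$, $F$ is the density process of the Brownian bridge to $y$ with respect to Brownian motion. Hence $Y$ is a mixture of bridges, and it ends at $X^j_{s+h}$ with probability $w_j$. No Euler scheme is needed. The generator starts on a uniformly chosen training path, and at each grid time $s$ it moves from path $i$ to path $j$ with probability
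$$\frac{K_{ij}}{d_i},\qquad K_{ij}=K\Big(\frac{X^i_s-X^j_s}{H}\Big),\quad d_i=\sum_jK_{ij}.\tag{2.1}$$

The *symmetrized* generator uses $K_{ij}/\max(d_i,d_j)$ for $j\ne i$ and otherwise stays on path $i$. Its transition matrix is doubly stochastic. It differs from (2.1) only when three paths lie within distance $2H$ of one another.

## 3 The spliced law and the sampling algorithm

For two paths $\omega,\omega'$, let $S_s(\omega,\omega')$ be the pair obtained by exchanging their futures at their first meeting in $[s,1]$. If they do not meet, nothing changes. The map $S_s$ is an involution.

**Assumption 3.1 (Spliceability).** The process $X$ is continuous and Markov, and $S_s$ preserves $\mu\otimes\mu$ for every $s$.

This assumption is in force from now on.

**Lemma 3.1.** *Every continuous strong Markov process, time-homogeneous or not, satisfies Assumption 3.1.*

*Proof.* For fixed $\omega'$, the meeting time $\tau$ is a stopping time for $\omega$. Given $\omega'$ and the past of $\omega$, the future of $\omega$ therefore has the law of the process started from $(\tau,\omega_\tau)$. The same holds with the roles exchanged. Given both stopped paths, the two futures are thus independent and identically distributed. ∎

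Let $R_1(t)\le\dots\le R_M(t)$ be the ordered values of the data at time $t$. Let $\mathcal G$ be the $\sigma$-field generated by these ranked paths. Exchanges do not alter them.

On an interval $[a,b]$, link the ranks $k$ and $k+1$ if $R_k=R_{k+1}$ somewhere in $[a,b]$. This divides the ranks into *blocks*. By continuity, a training path stays in one block throughout $[a,b]$. Call $[a,b]$ *simple* if, for each block, all its ranked paths coincide at some time in $[a,b]$. Let $\Pi_{a,b}$ be the $M\times M$ matrix that averages within blocks.

Every interval $[s,t]$ has a finite partition into simple intervals with rational cut points. Indeed, each time $r$ is the centre of an open interval on which all strict inequalities $R_k(r)<R_{k+1}(r)$ persist. Any closed subinterval containing $r$ is simple. Take a minimal finite subcover, and cut in the overlaps between consecutive centres.

For such a partition $s=a_0<\dots<a_p=t$, set
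$$P_{s,t}=\Pi_{a_0,a_1}\cdots\Pi_{a_{p-1},a_p}.$$
This matrix is doubly stochastic. Ranks tied at time $s$ have equal rows, and ranks tied at time $t$ have equal columns. It is also *totally positive of order two* (TP2), meaning that all its $2\times2$ minors are nonnegative. Each factor has this property, and the Cauchy–Binet formula preserves it.

**Algorithm 1 (Spliced generator).**

1. Draw $k_1$ uniformly from $\{1,\dots,M\}$.
2. For $n=1,\dots,N-1$, draw $k_{n+1}$ from row $k_n$ of $P_{t_n,t_{n+1}}$.
3. Return $(R_{k_n}(t_n))_{n\le N}$.

Let $\mathcal F_s$ be the history of the labelled training paths up to time $s$.

**Proposition 3.1.** *For $s<t$ and bounded Borel $f$, almost surely,*
$$\mathbb E[f(X^i_t)\mid\mathcal G\vee\mathcal F_s]=\sum_lP_{s,t}(k,l)f(R_l(t))\quad\text{whenever }R_k(s)=X^i_s.\tag{3.1}$$
*In particular, $P_{s,t}$ is almost surely the same for all the partitions above, and Algorithm 1 samples from $\hat\mu_{\mathcal T}$, where*
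$$\hat\mu:=\mathcal L(X^1\mid\mathcal G).$$
*The law $\hat\mu_{\mathcal T}$ is Markov, and $\mathbb E\hat\mu=\mu$.*

*Proof.* Fix $a<b$. The event that $[a,b]$ is simple and that paths $i,j$ start in the same block belongs to $\mathcal G\vee\mathcal F_a$. On this event the two paths meet in $[a,b]$, so applying $S_a$ to them exchanges $X^i_b$ and $X^j_b$.

This map preserves the law of the data and every $\mathcal G\vee\mathcal F_a$-measurable variable. The conditional expectation of $f(X^i_b)$ is therefore the same for all paths in a block, so it equals the block average. The tower property, applied to each of the countably many partitions, gives (3.1). Finally, by exchangeability, $X^1_{t_1}$ is uniform on the list $(R_k(t_1))_k$ given $\mathcal G$. ∎

**Lemma 3.2.** *The time reversal of $X$ satisfies Assumption 3.1.*

*Proof.* The Markov property is symmetric in time. Take $M=2$ and fix finitely many dates, including $0$ and $1$. Given $\mathcal G$, the rank of $X^1$ starts uniformly. It is unchanged across intervals without a meeting and is redrawn uniformly across the others.

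Exchanging futures at a $\mathcal G$-measurable meeting time flips all later ranks. This leaves the conditional law unchanged, and so does exchanging pasts. The last meeting before a given time is $\mathcal G$-measurable, which proves the claim. ∎

## 4 Error estimates

The proof has four parts. We first record the order structure that follows from continuity. We then estimate conditional laws given one endpoint, and deduce an estimate given two endpoints. A dyadic coupling turns the latter into a bound for the joint law.

The construction commutes with increasing homeomorphisms of the state space. In Sections 4.1–4.3 we may therefore assume that $X$ takes values in $[0,1]$. Fix $s<u<t$ and write
$$\nu_x=\mathcal L(X_u\mid X_s=x),\qquad \nu^y=\mathcal L(X_u\mid X_t=y).$$
The corresponding kernels of $\hat\mu$ are $\hat\nu_x$ and $\hat\nu^y$.

### 4.1 Monotonicity and localization

**Lemma 4.1.** *(a) For intervals $I<I'$ and $J<J'$,*
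$$\mathbb P(X_s\in I,X_t\in J')\,\mathbb P(X_s\in I',X_t\in J)\le\mathbb P(X_s\in I,X_t\in J)\,\mathbb P(X_s\in I',X_t\in J').$$

*(b) There is a Borel function $Q(v;x,y)$, nondecreasing in all three variables, such that for uniform $V$ the law of $Q(V;x,y)$ is a version of $\mathcal L(X_u\mid X_s=x,X_t=y)$. Likewise, $\nu_x(B)$ and $\nu^y(B)$ can be taken nonincreasing in $x$ and $y$ for all rays $B$.*

*Proof.* A pair of paths in the event on the left of (a) must meet, and $S_s$ maps it into the event on the right.

For (b), write $p(I,B,J)=\mathbb P(X_s\in I,X_u\in B,X_t\in J)$. Let $B$ be a ray. Suppose that $I<I'$ or $I=I'$, and that $J<J'$ or $J=J'$. Then
$$p(I,B^c,J)\,p(I',B,J')\le p(I,B,J)\,p(I',B^c,J').$$
If both interval relations are strict, apply $S_s$ and then $S_u$. If only $I<I'$ is strict, apply $S_s$. If only $J<J'$ is strict, apply $S_u$ and exchange the labels.

The quantiles of $X_u$, given that $(X_s,X_t)$ lies in a dyadic square of side $2^{-n}$, are thus monotone over the squares of positive mass. Extend them to every square by taking the maximum over positive-mass squares below it in the coordinatewise order, with $\max\emptyset=0$. Let $Q$ be the upper limit as $n\to\infty$. By martingale convergence the conditional laws converge weakly almost surely, so $Q$ has the required law. Omitting one endpoint gives the last assertion. ∎

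The next lemma shows that every TP2 kernel has exponential tails in a suitable coordinate. It takes the place of heat kernel estimates.

**Lemma 4.2.** *Let $(q_j(z))_j$ be probability vectors on a finite ordered set, indexed by $z$ in a subset of $\mathbb R$. Suppose that*
$$q_j(z')q_{j'}(z)\le q_j(z)q_{j'}(z')\qquad(z<z',\ j<j').$$
*Put $\lambda_j=\sup_zq_j(z)$ and $\Lambda_j=\sum_{i\le j}\lambda_i$. Then $q_j$ has total variation at most $9\lambda_j$. Moreover, there is a nondecreasing function $\theta\ge0$ such that*
$$\sum_{j:\,|\Lambda_j-\theta(z)|>L}q_j(z)\le 6/M\quad\text{for every }z.\tag{4.1}$$

*Proof.* Let $q_j^+=\sum_{i\ge j}q_i$ and $q_j^-=\sum_{i\le j}q_i$. Summing the hypothesis shows that $q_j^+$ is nondecreasing, that $q_j^-$ is nonincreasing, and that for $z<z'$,
$$q_j(z')q^+_j(z)\le q_j(z)q^+_j(z'),\qquad q_j(z)q^-_j(z')\le q_j(z')q^-_j(z).\tag{4.2}$$

On the interval $\{q^+_j\ge\frac12\}$, write $q_j=(q_j/q_j^+)\,q_j^+$. The factors are monotone and bounded by $2\lambda_j$ and $1$, so the variation there is at most $4\lambda_j$. On the complementary interval use $q^-_j$. The junction contributes at most $\lambda_j$.

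Inequalities (4.2) also give $q_j\ge\lambda_j\min(q^+_j,q^-_j)$. Let $j(z)$ be the least $j$ with $q_j^-(z)\ge\frac12$, and set $\theta(z)=\Lambda_{j(z)}$. For $j>j(z)$ we obtain $q^+_{j+1}\le(1-\lambda_j)q^+_j$. For $j<j(z)$ we obtain $q^-_{j-1}\le(1-\lambda_j)q^-_j$. Since $\lambda_j\le1$, each tail in (4.1) is at most $e^{1-L}$. ∎

### 4.2 Error estimate given one endpoint

In this subsection paths and their filtration are restricted to $[s,u]$.

Take a path $X^0$ and $m$ further independent copies. Let $\tau$ be the first time that $X^0$ meets one of them, with $\tau=u$ if there is no meeting. Exchange the future of $X^0$ with that of the copy of least index met at $\tau$, and call the result $\tilde X^0$. The event that a given copy is selected is invariant under the exchange with that copy. The operation therefore preserves the joint law. Define
$$T_m\varphi(X^0)=\mathbb E[\varphi(\tilde X^0)\mid X^0].$$

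For bounded $\varphi$, let $Z^\varphi_{r-}$ be the left limit of the martingale $\mathbb E[\varphi(X^0)\mid X^0_{[s,r]}]$, with $Z^\varphi_{s-}=\mathbb E[\varphi(X^0)\mid X_s^0]$. When the other paths are frozen, a first meeting time $\sigma$ is a predictable time for $X^0$. Hence
$$\mathbb E[\varphi(X^0)\mid\mathcal F_\sigma,\ \text{other paths}]=Z^\varphi_{\sigma-},$$
where $\mathcal F_\sigma$ is generated by the stopped paths. The right side is $\mathcal F_\sigma$-measurable. The same argument applies to each path, so the paths are conditionally independent given $\mathcal F_\sigma$.

Together with invariance under the exchange, this gives
$$T_m\varphi(X^0)=\mathbb E[Z^\varphi_{\tau-}\mid X^0].$$
Thus $T_m$ is an average of conditional expectations at predictable times. Two such conditional expectations commute, since their product is the one at the minimum of the two times. The operators $T_m$ therefore commute. They also contract the $L^2$ norm conditionally on $X^0_s$.

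Fix a lower set $A$, and put $\varphi_0(\omega)=1_A(\omega_s,\omega_u)-\nu_{\omega_s}(A_{\omega_s})$.

**Lemma 4.3.** $\ \mathbb E\sqrt{\mathbb E[(T_m\varphi_0)^2\mid X^0_s]}\le C/m$.

*Proof.* We adapt the classical product-of-gaps computation for three Brownian particles. Condition on the starting points, and let $x=X^0_s$. If another copy starts at $x$, then $\tau=s$ and $Z^{\varphi_0}_{\tau-}=0$. Otherwise let $X^-$ and $X^+$ be the copies starting nearest below and above $x$.

For $\bullet\in\{-,0,+\}$, let $g^\bullet=1\{X^\bullet_u\in A_x\}$. If a neighbour is missing, use $g^-=1$ or $g^+=0$. Let $\sigma\ge\tau$ be the first meeting of $X^0$ with $X^\pm$, or $u$ if there is none. Put
$$a^\bullet=\mathbb E[g^\bullet\mid\mathcal F_s],\qquad G^\bullet=\mathbb E[g^\bullet\mid\mathcal F_\sigma].$$

If there is a meeting, the exchange shows that $G^0$ equals $G^-$ or $G^+$. If there is none, $G^-\ge G^0\ge G^+$ are indicators. In both cases
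$$(G^--G^0)(G^0-G^+)=0.$$
By conditional independence, the product of two different $G$'s has $\mathcal F_s$-conditional mean equal to the product of the corresponding $a$'s. Expanding the identity gives
$$\mathbb E[(Z^{\varphi_0}_{\tau-})^2\mid\mathcal F_s]\le\operatorname{Var}(G^0\mid\mathcal F_s)=(a^--a^0)(a^0-a^+).$$

Represent the starting points as quantiles $x(U_i)$ of independent uniform variables. Let $\Phi(v)=\nu_{x(v)}(A_{x(v)})$, extended by $1$ for $v\le0$ and by $0$ for $v\ge1$. This function is nonincreasing. Let $U^-$ and $U^+$ be the neighbours of $U_0$ in $\{0,U_1,\dots,U_m,1\}$. Since the sections of $A$ shrink, $a^-\le\Phi(U^-)$ and $a^+\ge\Phi(U^+)$.

Given $U_0$, one of the two gaps exceeds $n/m$ with probability at most $2e^{-n}$. The quantity in the lemma is therefore at most
$$C\sum_{n\ge1}e^{-n/2}\int_0^1\big[\Phi(v-n/m)-\Phi(v+n/m)\big]\,dv\le C/m.\qquad∎$$

**Proposition 4.1.** *For a lower set $A$, let*
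$$\mathcal E(A)=\frac1M\sum_i\big|(\hat\nu_{X^i_s}-\nu_{X^i_s})(A_{X^i_s})\big|.$$
*Then, with the supremum taken over rays,*
$$\mathbb E\,\mathcal E(A)\le C\sqrt{L/M},\qquad \mathbb E\sup_B\mathcal E(\mathbb R\times B)\le C\sqrt{L/M}.$$

*Proof.* Define $\varphi_{k+1}=T_{2^k}\varphi_k$ and $v_k=(T_{2^k}\varphi_k^2)^{1/2}$. These functions are bounded by $1$. Commutation, contraction and Lemma 4.3 give
$$\mathbb E|\varphi_k|+\mathbb Ev_k\le2\,\mathbb E\sqrt{\mathbb E[\varphi_k^2\mid X_s]}\le C2^{-k}.\tag{4.3}$$

Choose $k_*$ with $2^{k_*}\le\sqrt{M/L}<2^{k_*+1}$. For each $i$ and $k<k_*$, form $\lfloor(M-1)/2^k\rfloor$ disjoint groups of $2^k$ other training paths. Splice $X^i$ with each group separately, obtaining paths $\tilde X^{i,b}$. Let $\xi_{ik}$ be the average over $b$ of $\varphi_k(\tilde X^{i,b})-\varphi_{k+1}(X^i)$.

Each splice preserves the law of the data, the ranked paths and the starting points. Thus $\varphi_k(\tilde X^{i,b})$ and $\varphi_k(X^i)$ have the same conditional mean given $\mathcal G\vee\mathcal F_s$. By (3.1) and telescoping,
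$$(\hat\nu_{X^i_s}-\nu_{X^i_s})(A_{X^i_s})=\mathbb E\Big[\varphi_{k_*}(X^i)+\sum_{k<k_*}\xi_{ik}\ \Big|\ \mathcal G\vee\mathcal F_s\Big].\tag{4.4}$$

Given $X^i$, the terms of $\xi_{ik}$ are independent and centred, with variance at most $v_k(X^i)^2$. By (F1) and (4.3), outside an event of probability $CM^{-8}$, for all $i$ and $k$,
$$|\xi_{ik}|\le Cv_k(X^i)\sqrt{\frac{2^kL}M}+\frac{C2^kL}M,\qquad \frac1M\sum_iv_k(X^i)\le C2^{-k},$$
and $M^{-1}\sum_i|\varphi_{k_*}(X^i)|\le C2^{-k_*}$. Summing the geometric series, we get
$$\frac1M\sum_i\Big|\varphi_{k_*}(X^i)+\sum_{k<k_*}\xi_{ik}\Big|\le C\sqrt{L/M}$$
outside that event. The left side is always at most $CL$.

A union bound and Jensen's inequality in (4.4) now give $\mathbb E\max_A\mathcal E(A)\le C\sqrt{L/M}$ over any fixed family of at most $2M+2$ lower sets.

For the supremum over rays, apply (F2) to the law of $X_u$. If $B_-\subset B\subset B_+$, then
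$$\mathcal E(\mathbb R\times B)\le\mathcal E(\mathbb R\times B_-)+\mathcal E(\mathbb R\times B_+)+\frac1M\sum_i\nu_{X_s^i}(B_+\setminus B_-).$$
By (F1), the expected maximum of the last term over the brackets is at most $CL/M$. ∎

### 4.3 Error estimate given two endpoints

**Proposition 4.2.** *For every lower set $A$, with $g=1_A(X^1_s,X^1_u)$,*
$$\mathbb E\,\big|\mathbb E[g\mid\mathcal G,X^1_s,X^1_t]-\mathbb E[g\mid X^1_s,X^1_t]\big|\le CL^2/\sqrt M.$$
*The same holds for $g=1_A(X^1_t,X^1_u)$.*

*Proof.* The second claim follows from the first by Lemma 3.2. We write $g(x,z)=1_A(x,z)$ and use the version
$$\gamma(x,y)=\int_0^1g(x,Q(v;x,y))\,dv$$
of $\mathbb E[g\mid X_s=x,X_t=y]$. It is nonincreasing in both variables.

*Step 1: Discretization of the right endpoint.* Cut the line at the quantiles of $X_t$ of orders $j/\lceil\sqrt M\rceil$, and make each cut point a cell of its own. Discard null cells. This gives at most $C\sqrt M$ intervals $J_1<J_2<\cdots$ with masses $\pi_j>0$. Each is a singleton or has $\pi_j\le M^{-1/2}$.

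Let $q_j(z)=\mathbb P(X_t\in J_j\mid X_u=z)$, defined as a limit over dyadic intervals on a set of full measure. By Lemma 4.1(a), Lemma 4.2 applies to $q$. Let $\lambda_j,\Lambda_j,\theta$ be the resulting quantities. Put
$$f(x,j)=\frac{\int g(x,z)q_j(z)\,\nu_x(dz)}{\int q_j(z)\,\nu_x(dz)},\qquad 0/0:=0.\tag{4.5}$$
By the Markov property, $f(x,j)=\mathbb E[g\mid X_s=x,X_t\in J_j]$. We claim that
$$\mathbb E|\gamma-f|\le CL/\sqrt M.\tag{4.6}$$

Pick $c_j\in J_j$ and let $\gamma'(x,j)=\gamma(x,c_j)$. Since $f$ is the conditional mean of $\gamma$ given $(x,j)$, we have $\mathbb E|\gamma-f|\le2\,\mathbb E|\gamma-\gamma'|$.

Fix $a\in(0,1)$. Let $I_j$ be the set of $x$ for which $1\{\gamma(x,\cdot)>a\}$ is not constant on $J_j$. By monotonicity, the nonempty $I_j$ are intervals with $I_{j'}<I_j$ for $j<j'$. Set $w_{jj'}=\mathbb P(X_s\in I_j,X_t\in J_{j'})$. Lemma 4.1(a) gives $w_{jj}w_{j'j'}\le w_{jj'}w_{j'j}$. Summing over any $p$ cells that are not singletons,
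$$\Big(\sum_j\sqrt{w_{jj}}\Big)^2\le\sum_{j,j'}w_{jj'}\le\frac p{\sqrt M}.$$
The $p$-th largest $w_{jj}$ is therefore at most $1/(p\sqrt M)$, and the sum of all the $w_{jj}$ is at most $CL/\sqrt M$. Integrating over $a$ proves (4.6).

Now write $x_k=R_k(s)$, $z_l=R_l(u)$, $y_n=R_n(t)$, $P=P_{s,u}$ and $P'=P_{u,t}$. Let $j(n)$ be the cell containing $y_n$. Under $\hat\mu$, the ranks $(k,l,n)$ have probability $P_{kl}P'_{ln}/M$. By (4.6), it remains to bound the expectation of
$$\Sigma=\frac1M\sum_{k,n}|\Gamma_{kn}|,\qquad \Gamma_{kn}=\sum_lP_{kl}P'_{ln}\big[g(x_k,z_l)-f(x_k,j(n))\big].$$
Any set of pairs $(k,n)$ contributes at most the $\hat\mu$-integral of $|g-f|$ over that set. In particular, $\Sigma\le1$.

*Step 2: Localization of the right endpoint.* Let $\vartheta(x)=\sup_{z\in A_x}\theta(z)$, with $\sup\emptyset=0$. This function is nonincreasing. Call a cell *heavy* if $\pi_j\ge30L/M$, and put
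$$\mathcal N(x)=\{j\text{ heavy}:|\Lambda_j-\vartheta(x)|\le L\}.$$
Then $\sum_{j\in\mathcal N(x)}\lambda_j\le2L+1$.

Suppose that $|\Lambda_j-\theta(z)|\le L$. If $\Lambda_j>\vartheta(x)+L$, then $g(x,z)=0$. If $\Lambda_j<\vartheta(x)-L$, then $g(x,z)=1$. By (4.1), on these two regions $g$ agrees with a function of $(x,j)$ except with probability $6/M$. So $|g-f|$ has $\mu$-integral at most $12/M$ there.

The cells that are not heavy have total mass at most $CL/\sqrt M$. Since $\mathbb E\hat\mu=\mu$, the pairs with $j(n)\notin\mathcal N(x_k)$ contribute at most $CL/\sqrt M$ to $\mathbb E\Sigma$.

*Step 3: Localization of the left endpoint.* Apply Lemma 4.2 to the random kernel $l\mapsto(P_{kl})_k$, obtaining $\hat\lambda_k,\hat\Lambda_k,\hat\theta$. Let $\hat\vartheta_k=\max\{\hat\theta(l):z_l\in A_{x_k}\}$, with $\max\emptyset=0$.

The sequence $\hat\Lambda_k$ is nondecreasing and $\hat\vartheta_k$ is nonincreasing. The ranks therefore split into consecutive intervals $\mathcal K_-,\mathcal K_0,\mathcal K_+$, on which $\hat\Lambda_k-\hat\vartheta_k$ is below $-L$, in $[-L,L]$, and above $L$, respectively. Also
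$$\sum_{k\in\mathcal K_0}\hat\lambda_k\le2L+1.\tag{4.7}$$

As in Step 2, $\hat\mu[g1_{\mathcal K_+}]\le6/M$. The contribution of $\mathcal K_+$ is thus at most
$$\hat\mu[(g+f)1_{\mathcal K_+}]\le\frac{12}M+\sup_B\big|\hat\mu[(f-g)1\{X_s\notin B\}]\big|.$$
If $\mathcal K_+$ splits a tie, its integral is a convex combination of two integrals in the supremum, because tied ranks have equal rows.

By Jensen's inequality, the expected supremum can only increase if $\hat\mu$ is replaced by the empirical law of the labelled paths. Given their values at time $s$, the variables $(f-g)(X^i)$ are independent, centred and bounded by $1$. Doob's inequality bounds the expected supremum by $2/\sqrt M$. The argument for $\mathcal K_-$ is the same with $1-g$ and $1-f$.

*Step 4: Decomposition of the remaining terms.* Let $\hat\pi_j$ be the empirical mass of $J_j$ at time $t$. Put
$$\rho_j=\mathcal L(X_u\mid X_t\in J_j),\qquad\tilde\rho_j=\frac1{M\pi_j}\sum_lq_j(z_l)\delta_{z_l}.$$
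For a ray $B$, $\tilde\rho_j(B)$ is an average of i.i.d. variables in $[0,\lambda_j/\pi_j]$ with mean $\rho_j(B)$. Also $\pi_j\le\lambda_j\le1$. By (F1), (F2) and Chernoff's bound, with probability at least $1-C/M$ every heavy cell satisfies
$$\hat\pi_j\le2\pi_j,\qquad\sup_B|\tilde\rho_j(B)-\rho_j(B)|\le C\sqrt{\frac{L\lambda_j}{M\pi_j}}.\tag{4.8}$$
Since $\Sigma\le1$, we may work on this event.

Let $k\in\mathcal K_0$ and $j=j(n)\in\mathcal N(x_k)$. Write $\chi(z)=g(x_k,z)-f(x_k,j)$ and $p_k(z_l)=P_{kl}$. We have $\hat\nu^{y_n}=\sum_lP'_{ln}\delta_{z_l}$, and $\int\chi q_j\,d\nu_{x_k}=0$ by (4.5). Hence
$$\Gamma_{kn}=\int p_k\chi\,d(\hat\nu^{y_n}-\tilde\rho_j)+\frac1{M\pi_j}\int\chi q_j\,d(\hat\nu_{x_k}-\nu_{x_k}).\tag{4.9}$$
Let $\Sigma_1$ and $\Sigma_2$ be $M^{-1}$ times the sums of the absolute values of the two terms over these pairs.

*Step 5: The backward error.* The function $p_k\chi$ is a combination of $p_kg(x_k,\cdot)$ and $p_k$ with coefficients in $[-1,1]$. These two functions do not depend on $n$. By Lemma 4.2 and (F3), each is a mixture of rays of weight at most $C\hat\lambda_k$. With (4.7), this gives
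$$\Sigma_1\le CL\,\sup_{x,B}\frac1M\sum_{n:\,j(n)\in\mathcal N(x)}\big|(\hat\nu^{y_n}-\tilde\rho_{j(n)})(B)\big|.$$

Insert $\nu^{y_n}$ and $\rho_{j(n)}$, and bound the three differences separately.

- The term $\hat\nu^{y_n}-\nu^{y_n}$ has expected supremum at most $C\sqrt{L/M}$, by Proposition 4.1 in reversed time.
- The term $\nu^{y_n}-\rho_{j(n)}$ vanishes on singleton cells. On any other cell it is bounded by the oscillation of the monotone function $y\mapsto\nu^y(B)$. These oscillations sum to at most $1$, so by (4.8) the term contributes at most $2/\sqrt M$.
- By (4.8) and the Cauchy–Schwarz inequality, the term $\rho_j-\tilde\rho_j$ contributes at most
$$C\sqrt{L/M}\sum_{j\in\mathcal N(x)}\sqrt{\pi_j\lambda_j}\le CL/\sqrt M.$$

Thus $\Sigma_1$ contributes at most $CL^2/\sqrt M$ to $\mathbb E\Sigma$.

*Step 6: The forward error.* Let $\tilde q_j=q_j1\{|\theta-\Lambda_j|\le L\}$. By (4.1), $\sum_j(q_j-\tilde q_j)\le6/M$. By (F3), $\tilde q_j=\int1_B\,\kappa_j(dB)$, where $\kappa_j$ has weight at most $C\lambda_j$ and its rays satisfy
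$$\{\theta<\Lambda_j-L\}\subset B\subset\{\theta\le\Lambda_j+L\}.\tag{4.10}$$
These are rays of the domain of $q$; we identify each with the smallest ray of $\mathbb R$ containing it.

Put $x=X^1_s$ and $D_x=\hat\nu_x-\nu_x$. The intersection $B\cap A_x$ is either $B$ or $A_x$. Using $\hat\pi_j\le2\pi_j$, the expected contribution of $\Sigma_2$ is at most
$$\frac CM+C\,\mathbb E\sum_{j\in\mathcal N(x)}\int\big(|D_x(A_x)|+|D_x(B)|\big)\,|\kappa_j|(dB).\tag{4.11}$$
Proposition 4.1 bounds the part containing $A_x$ by $CL\sqrt{L/M}$. For the other part we reduce to finitely many lower sets.

For each integer $b$, let $\Theta_b$ be the sum of the $|\kappa_j|$ with $\lfloor\Lambda_j/L\rfloor=b$. Add a multiple of the point mass at the ray $\{\theta<bL\}$ so that all $\Theta_b$ have the same mass $CL$. Independently of the data, draw a ray $B_b$ from each normalized $\Theta_b$. By (4.10), $B_b\subset B_{b+3}$.

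Let $b(x)=\lfloor\vartheta(x)/L\rfloor$. Every $j\in\mathcal N(x)$ has $|\lfloor\Lambda_j/L\rfloor-b(x)|\le1$. The remaining part of (4.11) is therefore at most
$$CL\sum_{e=-1}^1\mathbb E\,|D_x(B_{b(x)+e})|.$$

For $r\in\{0,1,2\}$, let $b_r(x)$ be the largest integer not exceeding $b(x)$ that is congruent to $r$ modulo $3$. The rays $B_{b_r(x)+e}$ shrink as $x$ grows, so they are the sections of a lower set. Moreover, $b(x)=b_r(x)$ for one value of $r$. Condition on the drawn rays and apply Proposition 4.1 to these nine lower sets. This bounds (4.11) by $CL\sqrt{L/M}$.

Steps 2–6 give $\mathbb E\Sigma\le CL^2/\sqrt M$. Together with (4.6), this proves the proposition. ∎

### 4.4 Convergence of the time series distribution

**Theorem 4.1.** *Let $X$ be any real continuous strong Markov process, or more generally any process satisfying Assumption 3.1. Let $M\ge2$, let $\mathcal T$ be any set of $N$ dates, and put*
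$$\varepsilon_{N,M}=C\,\frac{\log(2N)(\log M)^2}{\sqrt M}.$$
*There are random vectors $Y$ and $X^*$ such that $Y$ has law $\hat\mu_{\mathcal T}$ given the data, $X^*$ has law $\mu_{\mathcal T}$ and is independent of the data, and*
$$\max_{r\in\mathcal T}\ \sup_{a\in\mathbb R}\ \mathbb P\big(1\{Y_r\le a\}\ne1\{X^*_r\le a\}\big)\le\varepsilon_{N,M}.\tag{4.12}$$
*If $X$ takes values in $[0,1]$, then*
$$\mathbb E\,\mathcal W_1(\hat\mu_{\mathcal T},\mu_{\mathcal T})\le\varepsilon_{N,M}.$$
*In general, for every $R>0$,*
$$\mathbb E\,\mathcal W_1(\hat\mu_{\mathcal T},\mu_{\mathcal T})\le2R\,\varepsilon_{N,M}+2\max_{r\in\mathcal T}\mathbb E(|X_r|-R)_+.$$

*Proof.* *Step 1: Reductions.* Statement (4.12) is invariant under increasing homeomorphisms, so assume that $X$ takes values in $[0,1]$. Extend it by $X_r=(1+r)X_0$ on $[-1,0]$ and $X_r=(2-r)X_1$ on $[1,2]$. The extension is Markov and has the same $\mathcal G$. Each new exchange map is an old one, the identity, or the exchange of labels. Assumption 3.1 therefore still holds.

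Enlarge $\mathcal T$ to $2^p+1$ dates running from $-1$ to $2$, with $p\le C\log(2N)$. Number them from $0$. Let $\mathcal T_k$ consist of the dates whose number is divisible by $2^{p-k}$.

*Step 2: The coupling.* Attach to each date $u$ a uniform variable $V_u$, independent of the others and of the data. A date $u\in\mathcal T_i\setminus\mathcal T_{i-1}$ has neighbours $s<u<t$ in $\mathcal T_{i-1}$. Let $Q_u$ be given by Lemma 4.1(b), and let $\hat Q_u$ be the corresponding conditional quantile function under $\hat\mu$.

For $0\le k\le p$, set $Z^k_{-1}=Z^k_2=0$ and define recursively
$$Z^k_u=\begin{cases}\hat Q_u(V_u;Z^k_s,Z^k_t),&i\le k,\\ Q_u(V_u;Z^k_s,Z^k_t),&i>k.\end{cases}$$
Both laws are Markov, so $X^*=Z^0$ and $Y=Z^p$ have the required distributions.

*Step 3: The cost of one level.* Fix a date $r$ and a number $a$. The vectors $Z^k$ and $Z^{k-1}$ agree with $Y$ on $\mathcal T_{k-1}$. Suppose that $r$ lies between consecutive dates $s<t$ of $\mathcal T_{k-1}$, and let $u$ be the date of $\mathcal T_k$ between them. If $r\le u$, then
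$$Z^k_r=\Psi\big(Y_s,\hat Q_u(V_u;Y_s,Y_t)\big),\qquad Z^{k-1}_r=\Psi\big(Y_s,Q_u(V_u;Y_s,Y_t)\big).$$
Here $\Psi$ is nondecreasing in both arguments and depends only on the uniform variables at dates outside $\mathcal T_k$.

Condition on those variables, so that $A=\{\Psi\le a\}$ is a fixed lower set. Given also $(\mathcal G,Y_s,Y_t)$, each of the events $\{Z^k_r\le a\}$ and $\{Z^{k-1}_r\le a\}$ says that $V_u$ lies in an initial segment of $(0,1)$. The lengths of these segments are the two conditional expectations in Proposition 4.2. Jointly with $\mathcal G$, the pair $(Y_s,Y_t)$ is distributed as $(X^1_s,X^1_t)$. The two events therefore differ with probability at most $CL^2/\sqrt M$.

If $r>u$, use the second claim of Proposition 4.2. Summing over $k\le p$ proves (4.12). Integrating (4.12) over $a\in[0,1]$ gives the first Wasserstein bound. Truncating at $\pm R$ and integrating over $[-R,R]$ gives the second. ∎

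**Corollary 4.1.** *Suppose that $X$ takes values in $[0,1]$ and that $\mathbb E|X_t-X_s|\le c_0|t-s|^\beta$ for some $\beta\in(0,1]$. Then, for the cost $\int_0^1|\omega_t-\omega'_t|\,dt$,*
$$\mathbb E\,\mathcal W_1(\hat\mu,\mu)\le\frac{C\beta^{-1}(\log M)^3+2c_0}{\sqrt M}.$$

*Proof.* Take $N=\lceil M^{1/(2\beta)}\rceil$ equally spaced dates. Piecewise constant interpolation costs at most $c_0N^{-\beta}$ under $\mu$. Since $\mathbb E\hat\mu=\mu$, it has the same expected cost under $\hat\mu$. Apply Theorem 4.1. ∎

## 5 The high-frequency limit and optimality

We return to the generator of Section 2.2. Let $\hat\mu^{h,H}_{\mathcal T}$ be its law, given the data, at the dates of $\mathcal T$ rounded up to the grid. Put
$$\delta(h)=\max_i\sup_{|t-s|\le h}|X^i_t-X^i_s|.$$
For the original weights (2.1) we use the following condition.

**Assumption 5.1 (Pairwise meetings).** Almost surely no three training paths coincide at a positive time. If three coincide at time $0$, then every set $\{t>0:R_k(t)=R_{k+1}(t)\}$ accumulates at $0$.

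This holds for Brownian motion. The first part follows because planar Brownian motion does not hit points. The second follows from Blumenthal's zero–one law and exchangeability. The assumption is preserved by absolutely continuous changes of law and by strictly increasing changes of the space variable. It therefore covers the Black–Scholes and Ornstein–Uhlenbeck models.

**Theorem 5.1.** *Fix $M$, and let $h,H\to0$ with $\delta(h)/H\to0$ almost surely. For the symmetrized generator,*
$$\mathcal W_1(\hat\mu^{h,H}_{\mathcal T},\hat\mu_{\mathcal T})\to0\quad\text{almost surely}.$$
*Under Assumption 5.1 the same holds for the original generator. In both cases, if $X$ takes values in $[0,1]$, then*
$$\limsup\,\mathbb E\,\mathcal W_1(\hat\mu^{h,H}_{\mathcal T},\mu_{\mathcal T})\le\varepsilon_{N,M}.$$

For $\beta$-Hölder paths, any bandwidth $H=h^{\beta'}$ with $0<\beta'<\beta$ is admissible.

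*Proof.* Fix the data and a simple interval $[a,b]$. Different blocks stay a positive distance apart, so for small $H$ the generator does not leave its block during $[a,b)$.

All paths of a block coincide at some time $r\in[a,b]$. Since $\delta(h)/H\to0$, the number of grid times in $[a,b)$ at which they are all within $H/2$ of one another tends to infinity. At these times, every transition probability within the block is at least a constant depending only on $K$ and $M$.

For the symmetrized generator all transition matrices are doubly stochastic. Their product over $[a,b)$ therefore converges to the averaging matrix of the blocks. Concatenating simple intervals, and using continuity to remove the rounding of dates, proves the first claim.

Under Assumption 5.1, blocks of simple intervals in $(0,1]$ have at most two elements. On such blocks (2.1) is symmetric, so the same argument applies. It remains to treat a multiple meeting at time $0$. It suffices to show that $P_{\epsilon,t}$ tends to the matrix with all entries $1/M$ as $\epsilon\downarrow0$, since the generator's law at time $\epsilon$ then has no effect in the limit.

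Divide $(0,t]$ into infinitely many intervals, in each of which every adjacent pair of ranks meets. Follow a point mass through $M$ consecutive such intervals. Its support grows in each of them until it is full. Its least positive entry can decrease only when the support gains a point, and then by at most one half. The corresponding product is doubly stochastic with all entries at least $2^{-M}$, which gives the required convergence.

The last assertion follows from Theorem 4.1 and bounded convergence. ∎

**Proposition 5.1.** *Consider the processes in $[0,1]$ that satisfy Assumption 3.1.*

*(a) Every estimator of $\mu_{\mathcal T}$ has worst-case expected $\mathcal W_1$ error at least $1/(C\sqrt M)$.*

*(b) Let $\tilde\mu$ be an estimator, taking probability measures as values, such that $\mathbb E\tilde\mu=\mu_{\mathcal T}$ throughout the class. Then for every $\mu$ and $M$,*
$$\mathbb E\,\mathcal W_1(\hat\mu_{\mathcal T},\mu_{\mathcal T})\le\mathbb E\,\mathcal W_1(\tilde\mu,\mu_{\mathcal T}).$$

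*(c) For each $N$ there are a process and $N$ dates for which the empirical law always has error at least $(2M)^{-1/N}/(4e)$. The full-history generator, on any grid containing these dates, has error at least $(2M)^{-1/N}/(4e)-H$.*

*Proof.* (a) Use constant paths equal to $0$ or $1$. The problem is then the estimation of a Bernoulli parameter, and Le Cam's two-point bound applies.

(b) We use the Lehmann–Scheffé argument. For bounded continuous $V$, tilt $\mu$ by $\exp\int_0^1V(t,X_t)\,dt$. This preserves the Markov property. It also preserves invariance under exchanges, since the product of the weights of two paths is unchanged by an exchange. The density of the tilted sample is proportional to
$$E_V=\exp\sum_k\int_0^1V(t,R_k(t))\,dt.$$
Unbiasedness of both estimators gives $\mathbb E[(\tilde\mu(\varphi)-\hat\mu_{\mathcal T}(\varphi))E_V]=0$ for bounded $\varphi$. The variables $E_V$ are closed under products and generate $\mathcal G$. Hence $\mathbb E[\tilde\mu\mid\mathcal G]=\hat\mu_{\mathcal T}$, and the claim follows from convexity of $\mathcal W_1$.

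(c) Concatenate $N$ independent Brownian bridges and take their midpoints as dates. After applying a Gaussian distribution function, $\mu_{\mathcal T}$ is uniform on $[0,1]^N$. A ball of radius $r$ for our cost has volume $(2rN)^N/N!\le(2er)^N$. For $r=(2M)^{-1/N}/(2e)$, at least half of the mass lies at distance at least $r$ from all training vectors. This proves the first bound.

The full-history generator uses the product of the kernels over all past grid times. Its output is therefore within $H$, at every date, of the last training path selected. This proves the second bound. ∎

## 6 Conclusion and future work

At high frequency, the SBTS generator with one-step memory samples a training path conditionally on the ranked data. For every scalar continuous strong Markov process, this conditional law approximates the joint law at $N$ dates at rate $M^{-1/2}$, up to logarithms of $M$ and $N$. The same kernel applied to the whole history can be as slow as the training sample.

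Three questions remain. We do not know the optimal logarithmic factors in Theorem 4.1. Theorem 5.1 is a limit at fixed $M$ and does not say how fine the sampling mesh must be. Finally, the proof relies on the order of the real line, so higher-dimensional processes, whose paths typically do not meet, need a different argument.
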